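# On-Policy Failure of Joint AIXI in Bernoulli Bandits, With and Without Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint AIXI applies Solomonoff's universal mixture to its whole history, including its own actions, and plans optimally under the resulting predictions. Wyeth and Hutter asked whether it learns when the actions are its own rather than an adversary's. We show that it need not. Fix any discount factor and any two-armed Bernoulli bandit with distinct rational means in $(0,1)$. There is a universal prior under which, with probability arbitrarily close to one, the agent has linear regret and, in a positive fraction of all rounds, is almost certain of a reward from the arm it pulls. Thus on-policy convergence, which holds for AIXI under every universal prior, fails for Joint AIXI, with or without normalization. The failure survives forced exploration. Suppose that the agent follows its plan with probability $\rho$ and otherwise acts uniformly at random. For means bounded away from $0$ and $1$, it can still prefer the worse arm in a positive fraction of rounds whenever the gap $\Delta$ is at most a constant times $\rho^2$. Conversely, for a fixed discount factor, it learns under every universal prior if $\rho$ is at most a constant times $\Delta$.

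## I. Introduction

In most of Bayesian reinforcement learning, the prior is placed on environments and only the environment's responses count as evidence. The universal agent AIXI [1] is built in this way. Its basic guarantee is *on-policy convergence*: under every universal prior and in every computable environment, its predictions for the actions it takes converge to the truth. Much less is known about an agent that runs a single sequence predictor over the whole interaction. For such an agent, a hypothesis can gain weight by predicting the actions and then spend that weight on false predictions about the environment.

Agents of this kind arise in several places. Sequence models used for control condition on their own past actions, which can mislead them when there are hidden confounders [2]. Evidential decision theory treats actions as evidence by design [3]. A joint predictor is also the most direct model of an agent that regards itself as part of the world it predicts.

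We study the universal version of this design, called *Joint AIXI* by Wyeth and Hutter [4]. Solomonoff's convergence theorem does not apply to it, because its actions need not be computable even when its environment is. Using results of Lattimore, Hutter and Gavane [5], Wyeth and Hutter showed that the unnormalized predictor can fail on adversarially chosen actions, and that the normalized predictor learns deterministic environments. They pointed out that the agent's own policy might never produce the harmful actions. They left open whether Joint AIXI learns to behave well in reasonable environments, and whether it has an on-policy convergence theorem like that of AIXI. We show that neither guarantee holds for general universal priors.

Several other lines of work are related. The prediction of selected bits of an arbitrary sequence is studied further in [6], and [7] proves convergence on stochastic selected bits for a predictor with a reflective oracle. Such oracles can also place the agent inside its own hypothesis class [8], but they change the predictor. AIXI itself can fail to explore [9], and the dogmatic priors of Leike and Hutter [10] can hold it to a bad policy. Those failures concern actions that the agent does not take. In a bandit they disappear under forced exploration (Proposition 1). The failures here concern actions that the agent takes with positive frequency.

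We consider two Bernoulli arms with means $\mu_0<\mu_1$ and gap $\Delta$. The agent has discount factor $\gamma$ and follows its plan with probability $\rho$, so that $\rho=1$ gives Joint AIXI itself. Our results are as follows.

- For $\rho=1$ and every such bandit, some universal prior makes both on-policy prediction and on-policy value convergence fail (Theorem 1).
- For every $\rho<1$ and every bandit with $\Delta\le\mu_1(1-\mu_1)\rho^2/1000$, some universal prior makes the agent prefer the worse arm in a positive fraction of rounds (Theorem 2).
- If $\rho\le(1-\gamma)^2\Delta/32$, the agent learns under every universal prior (Theorem 3).

The negative results assert the existence of a bad prior. Remark 1 shows that they cannot hold, as stated, for all priors.

Our constructions use three earlier ideas. Hutter and Muchnik [11] made a universal semimeasure fail on an individual random sequence by adding a heavily weighted component built from a real that is approximable from below. We use a component of this kind, but it must also cause the agent to generate the sequence on which the failure occurs. Without exploration we arrange this through threats about untried actions, as in [10]. With exploration the agent's actions form a noisy channel, and we use a variant of Horstein's feedback code [12], [13]. The informal idea that hypotheses in the universal prior might manipulate their user appears in [14].

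Section II gives the model and the common tools. Section III treats Joint AIXI, Section IV treats forced exploration, and Section V lists open questions. Auxiliary proofs are in Appendix A.

## II. Problem Formulation

In round $t=1,2,\ldots$ the agent pulls an arm $a_t\in\{0,1\}$ and receives a reward $r_t\in\{0,1\}$. Given the past and $a_t$, the reward has law $\mu(\cdot|a_t)$, where $\mu(1|a)=\mu_a$. Throughout, $0<\mu_0<\mu_1<1$ are rational and $\Delta:=\mu_1-\mu_0$. A *history* is a binary string $h_t=a_1r_1\cdots a_tr_t$.

A *semimeasure* is a function $\nu:\{0,1\}^*\to[0,1]$ with $\nu(y)\ge\nu(y0)+\nu(y1)$. A function is *lower semicomputable* (l.s.c.) if it is the limit of a uniformly computable nondecreasing sequence of rational-valued functions.

**Definition 1.** Let $\nu_1,\nu_2,\ldots$ be the standard enumeration of the l.s.c. semimeasures. A ***universal prior*** is a mixture $\xi=\sum_iw_i\nu_i$ with positive l.s.c. weights satisfying $\sum_iw_i\le1$.

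This is the definition used in [4]. We fix one universal prior $M$. Our priors are obtained by scaling $M$ down and raising the weights of one or two components.

A *model* is a nonnegative function $p(r|ha)$ with $\sum_rp(r|ha)\le1$. A universal prior defines an unnormalized and a normalized model,
$$
p_\xi(r|ha)=\frac{\xi(har)}{\xi(ha)}
\qquad\text{or}\qquad
p_\xi(r|ha)=\frac{\xi(har)}{\xi(ha0)+\xi(ha1)}.
$$
All of our results hold for both.

Fix $\gamma\in[0,1)$ and a rational $\rho\in(0,1]$. In each round the agent chooses an *intended arm*. With probability $\rho$ it pulls that arm, and otherwise it pulls a uniformly random arm. The history records the arm that is pulled. The optimal values under a model $p$ are the unique bounded solution of
$$
\begin{aligned}
Q_p(h,a)&=\sum_rp(r|ha)\big(r+\gamma V_p(har)\big),\\
V_p(h)&=\rho\max_aQ_p(h,a)+\frac{1-\rho}{2}\sum_aQ_p(h,a).
\end{aligned}\tag{1}
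$$
They lie in $[0,1/(1-\gamma)]$. We write $Q_\xi$ and $V_\xi$ when $p=p_\xi$.

**Definition 2.** The ***joint agent*** with prior $\xi$ intends an arm that maximizes $Q_\xi(h,\cdot)$, with ties broken by any fixed rule. For $\rho=1$ it is ***Joint AIXI***. A ***mistake*** is a round in which the intended arm is $0$.

The *density* of a set $S$ of rounds is $\lim_T|S\cap[1,T]|/T$. The on-policy error of a model $p$ in round $t$ is
$$
d_t:=\sum_r\big|p(r|h_{t-1}a_t)-\mu(r|a_t)\big|.
$$

For comparison, AIXI uses a mixture over environments. Under every universal choice of that mixture, its model satisfies
$$
\prod_{t\le T}p(r_t|h_{t-1}a_t)\ge w\prod_{t\le T}\mu(r_t|a_t)\tag{2}
$$
for some $w>0$ and all histories. The following consequence is standard [1]. We include its proof in Appendix A.

**Proposition 1.** *An agent that plans with a model satisfying (2) has $\sum_t\mathbb E[d_t^2]\le2\ln(1/w)$. If $\rho<1$, it almost surely makes finitely many mistakes.*

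### A. Preliminary Results

The first lemma shows that a locally dominant component of the prior determines the agent's values.

**Lemma 1.**

*(a) Let $\phi$ be positive at $ha$, $ha0$ and $ha1$, with $\phi(ha)=\phi(ha0)+\phi(ha1)$. If $\phi\le\xi\le(1+\epsilon)\phi$ at these three strings, then*
$$
\sum_r\left|p_\xi(r|ha)-\frac{\phi(har)}{\phi(ha)}\right|\le\epsilon.
$$

*(b) Suppose that $\sum_r|p(r|ga)-p'(r|ga)|\le\epsilon$ for both arms and every history $g$ that extends $h$ by fewer than $H$ rounds. Then*
$$
|Q_p(h,a)-Q_{p'}(h,a)|\le\frac{\epsilon}{(1-\gamma)^2}+\frac{\gamma^H}{1-\gamma}.
$$

*Proof.* In (a), the ratio of the two predictions lies in $[1/(1+\epsilon),1+\epsilon]$ for either version of $p_\xi$.

For (b), let $e_i$ be the largest difference of $Q$-values at histories $i$ rounds beyond $h$. By (1), $e_i\le\epsilon/(1-\gamma)+\gamma e_{i+1}$ for $i<H$. Also $e_H\le1/(1-\gamma)$. Iterating gives the bound. ∎

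Let $\Omega=0.\Omega_1\Omega_2\ldots$ be Chaitin's halting probability. We use the following facts [15], [16].

- It is irrational and is the limit of a computable increasing sequence of rationals in $[0,1]$.
- It is Martin-Löf random. In particular, if $U_1,U_2,\ldots$ are uniformly effectively open sets of Lebesgue measure at most $2^{-n}$, then $\Omega$ lies in only finitely many of them.
- It is normal. When its digits are cut into consecutive blocks of length $j$, each possible block has frequency $2^{-j}$.

We will define rules for choosing the intended arm, indexed by $x\in[0,1]$. Let $P_x$ be the law of the history under rule $x$. Call the family *simple* if, for each string $y$, the map $x\mapsto P_x(y)$ is a step function whose finitely many breakpoints and values are rational and computable from $y$. Then
$$
P:=\int_0^1P_x\,dx
$$
is a computable measure with the true conditional reward probabilities. The next lemma is a standard transfer argument for random parameters, proved in Appendix A.

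**Lemma 2.** *For every simple family and every $\delta>0$, there is $C<\infty$ such that*
$$
P_\Omega\big(M(h_t)\le C\,P(h_t)\text{ for all }t\ge0\big)\ge1-\delta.
$$

Call a history $h$ *regular* if $P_\Omega(h)>0$ and $M(h)\le CP(h)$. Suppose that the agent intends the same arm as rule $\Omega$ at every regular history. If we run the agent and the rule with the same random numbers, their histories coincide up to the first irregular one. Hence, with probability at least $1-\delta$, they coincide forever and every history is regular. We refer to this as the *coupling argument*.

Finally, we describe the component that we add to the prior. Fix an integer $k\ge1$. Rounds $k,2k,\ldots$ are *active*, and the others are *passive*. Let $z$ be a positive function on the empty history and on histories ending with an active round. Extend it to all strings by keeping it constant through passive rounds and setting
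$$
z(ha):=\sum_r\mu(r|a)z(har)
$$
when $a$ is pulled in an active round.

**Lemma 3.** *Suppose that $P$ gives each arm conditional probability $1/2$ in active rounds, that $z$ is l.s.c. with $0<z\le4$, and that*
$$
z(h)\ge\tfrac12\big(z(h0)+z(h1)\big)\tag{3}
$$
*whenever the round after $h$ is active. Then $\nu:=zP/4$ is an l.s.c. semimeasure with $\nu(ha)=\nu(ha0)+\nu(ha1)$. Wherever $P(ha)>0$, its predictions are*
$$
p^\circ(r|ha):=\frac{\nu(har)}{\nu(ha)}=\mu(r|a)\frac{z(har)}{z(ha)}.\tag{4}
$$
*In passive rounds these equal $\mu(r|a)$.*

*Proof.* At actions in active rounds, the semimeasure inequality is (3). At all other symbols it holds with equality, by the extension of $z$ and the identity $P(har)=P(ha)\mu(r|a)$. This identity also gives (4). ∎

We write $Q^\circ$ and $V^\circ$ for the values under $p^\circ$.

## III. Failure of On-Policy Convergence Without Exploration

In this section $\rho=1$. We build a component that makes the agent spell out the digits of $\Omega$ in the active rounds.

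Fix $\delta\in(0,1)$ and put $\kappa:=\frac14\min\{\Delta,\mu_0/2,\delta\}$. Choose positive integers $k$ and $j$ such that, with $\eta:=2^{-j}$,
$$
\frac{\gamma^k}{1-\gamma}\le\kappa,\qquad
\frac{\eta}{1-\mu_1}\le\frac{\mu_0}{2},\qquad
\frac{3\eta}{\mu_0}\le\kappa.\tag{5}
$$
Rule $x$ pulls arm $1$ in passive rounds and pulls the $n$th binary digit of $x$ in the $n$th active round. This family is simple, and the active actions are fair coin flips under $P$.

For a binary string $\sigma$, define three quantities.

- Let $v(\sigma)=1$ if $0.\sigma<\Omega$, and $v(\sigma)=0$ otherwise.
- Let $\bar v(\sigma)$ be the average of $v$ over the extensions of $\sigma$ whose length is the least multiple of $j$ strictly greater than $|\sigma|$.
- Let $\hat v(\sigma)=v(\sigma)$ if $j$ divides $|\sigma|$, and $\hat v(\sigma)=\bar v(\sigma)$ otherwise.

All three are l.s.c., since $\Omega$ is approximable from below. Extending a string cannot increase $v$. The definitions therefore give
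$$
\bar v(\sigma)\le\hat v(\sigma)\le v(\sigma),\qquad
\bar v(\sigma)=\tfrac12\big(\hat v(\sigma0)+\hat v(\sigma1)\big).\tag{6}
$$

Set $z=3$ at the empty history. If the round after $h$ is active and $\sigma$ lists the active actions in $h$, set
$$
\begin{aligned}
z(ha0)&=\eta^2+\eta\,v(\sigma)+\bar v(\sigma a),\\
z(ha1)&=\eta^2+\eta\,v(\sigma a)+\hat v(\sigma a).
\end{aligned}\tag{7}
$$
The first term keeps the component's weight bounded below. The second steers the agent, and the third distorts the prediction for the arm that is pulled.

**Lemma 4.** *The function $z$ satisfies the hypotheses of Lemma 3, and $z\ge\eta^2$.*

*Proof.* Lower semicomputability and the bounds $\eta^2\le z\le3$ are immediate. Both expressions in (7) are at most $\eta^2+\eta v(\sigma)+\hat v(\sigma a)$. By (6),
$$
\tfrac12\big(z(h0)+z(h1)\big)\le\eta^2+\eta v(\sigma)+\bar v(\sigma).
$$
If $\sigma$ is empty, the right side is at most $z(h)=3$. Otherwise, apply (7) to the previous active round. For either reward in that round, it shows that $z(h)$ is at least the right side. ∎

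**Lemma 5.** *Suppose that $P(h)>0$ and that the round after $h$ is the $n$th active round.*

*(a) We have $p^\circ(1|h0)\ge\mu_0$.*

*(b) If the active actions in $h$ are $\Omega_1\cdots\Omega_{n-1}$, then the predicted reward of arm $\Omega_n$ exceeds that of the other arm by at least $4\kappa$.*

*(c) If, in addition, $j$ divides $n$ and $\Omega_{n+1}=\cdots=\Omega_{n+j}=0$, then $p^\circ(1|h\Omega_n)\ge1-\kappa$.*

*Proof.* Since $v(\sigma0)=v(\sigma)$, (6) and (7) give $z(h01)\ge z(h00)$. This proves (a).

For (b), suppose first that $\Omega_n=1$. Every extension of $\sigma0$ then has $v=1$, so $z(h00)=z(h01)$ and arm $0$ is predicted to pay $\mu_0$. Also $v(\sigma1)=v(\sigma)=1$, so $z(h11)\ge z(h10)$ and arm $1$ is predicted to pay at least $\mu_1$. The difference is at least $\Delta\ge4\kappa$.

If $\Omega_n=0$, then $v(\sigma)=1$ and $v(\sigma1)=0$. Hence $z(h11)=\eta^2$ and $z(h10)=\eta^2+\eta$, so
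$$
p^\circ(1|h1)=\frac{\mu_1\eta^2}{\eta^2+(1-\mu_1)\eta}\le\frac{\eta}{1-\mu_1}\le\frac{\mu_0}{2}.
$$
By (a), arm $0$ leads by at least $\mu_0/2\ge4\kappa$.

In (c), put $a=\Omega_n$. Exactly one $j$-digit extension of $\sigma a$ has $v=1$. Thus $\bar v(\sigma a)=\eta$, while $\hat v(\sigma a)=1$. It follows that $z(ha0)\le3\eta$ and $z(ha)\ge\mu_0$. Therefore $p^\circ(0|ha)\le3\eta/\mu_0\le\kappa$. ∎

**Theorem 1.** *For every bandit as in Section II, every $\gamma\in[0,1)$ and every $\delta\in(0,1)$, there is a universal prior $\xi$ under which Joint AIXI satisfies both of the following with probability at least $1-\delta$.*

*(i) Its mistakes have positive density.*

*(ii) On a set of rounds $t$ of positive density,*
$$
p_\xi(1|h_{t-1}a_t)\ge1-\delta
\qquad\text{and}\qquad
V_\xi(h_{t-1})\ge\frac{\mu_1}{1-\gamma}+1-\mu_1-\delta.$$

The true reward probability is at most $\mu_1$, and no policy has true value above $\mu_1/(1-\gamma)$. For $\delta<1-\mu_1$, part (ii) therefore rules out on-policy convergence of both predictions and values. Even their time-averaged absolute errors do not vanish.

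*Proof.* We first specify the prior outside the support of $P$. An *exit* is a string $h0$ such that $P(h)>0$ and the round after $h$ is passive. Every string with $P(y)=0$ extends exactly one exit.

Define $R(y)=M(y)$ when $P(y)>0$. If $g$ is an exit, define $R(gy)=M(g)L(y)$, where $L$ generates independent Bernoulli$(\mu_0)$ rewards and uniform actions, starting with a reward. Then $R$ is an l.s.c. semimeasure. Extend $p^\circ$ by setting $p^\circ(\cdot|ha)=\mu(\cdot|0)$ whenever $P(ha)=0$.

Take $\nu$ from Lemmas 3 and 4. For a rational $\epsilon\in(0,1/4]$ to be chosen, let
$$
\xi:=\tfrac12\nu+\epsilon R+\epsilon^2M.
$$
This is a universal prior. Take $C$ from Lemma 2, and note that it does not depend on $\epsilon$.

We next compare $\xi$ with $p^\circ$. Let $h$ be regular, let $y$ extend $h$ by at most $H$ rounds, and put $c:=\frac12\min_{a,r}\mu(r|a)$. If $P(y)>0$, then
$$
R(y)=M(y)\le M(h)\le Cc^{-H}P(y).
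$$
Since $\nu/2\ge\eta^2P/8$, this gives
$$
\tfrac12\nu(y)\le\xi(y)\le\big(1+16\epsilon Cc^{-H}\eta^{-2}\big)\tfrac12\nu(y).
$$
If $P(y)=0$, its exit $g$ extends $h$, and $M(y)\le M(g)\le c^{-H}R(y)$. In this case
$$
\epsilon R(y)\le\xi(y)\le(1+\epsilon c^{-H})\,\epsilon R(y).
$$
By Lemma 1, we can choose $H$ large and then $\epsilon$ small so that, for every regular $h$ and both arms,
$$
|Q_\xi(h,a)-Q^\circ(h,a)|\le\kappa,\qquad
|p_\xi(1|ha)-p^\circ(1|ha)|\le\kappa.\tag{8}
$$

We now check that the agent follows rule $\Omega$ at each regular $h$. Suppose that the next round is passive. Arm $0$ leads to an exit, so $Q^\circ(h,0)=\mu_0/(1-\gamma)$. After pulling arm $1$, the agent could continue with arm $1$ in passive rounds and arm $0$ in active rounds. This stays in the support of $P$. By Lemma 5(a), its predicted reward is at least $\mu_0$ in every round. Hence
$$
Q^\circ(h,1)\ge\mu_1+\frac{\gamma\mu_0}{1-\gamma}\ge Q^\circ(h,0)+4\kappa.
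$$

Suppose instead that the next round is the $n$th active round. Either arm keeps the history in the support of $P$. In the following $k-1$ rounds, no predicted reward exceeds $\mu_1$, and always pulling arm $1$ attains this value. With $A:=\mu_1\sum_{i=1}^{k-1}\gamma^i$, (5) gives
$$
A\le\gamma V^\circ(har)\le A+\kappa\qquad\text{for all }a,r.\tag{9}
$$
By Lemma 5(b), arm $\Omega_n$ therefore leads in $Q^\circ$ by at least $3\kappa$.

In both cases, (8) shows that the arm prescribed by rule $\Omega$ is the unique maximizer of $Q_\xi$. By the coupling argument, with probability at least $1-\delta$ the agent follows this rule forever and all its histories are regular.

On that event, normality of $\Omega$ gives mistakes density $1/(2k)$. It also gives the rounds in Lemma 5(c) density $2^{-j}/(jk)$. In those rounds, (8) and (9) yield
$$
p_\xi(1|h_{t-1}a_t)\ge1-2\kappa,\qquad V_\xi(h_{t-1})\ge1+A-2\kappa.
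$$
Since $\mu_1/(1-\gamma)\le\mu_1+A+\kappa$ and $3\kappa\le\delta$, part (ii) follows. ∎

## IV. Learning Under Forced Exploration

Now let $\rho<1$. The previous construction breaks down, because exploration tests the threats and corrupts the digits of $\Omega$. We need a component that recovers from errors in the actions while retaining a constant share of the posterior weight.

We define the rules recursively. Given the probabilities $P_x(h)$, let
$$
F_h(x):=\frac{1}{P(h)}\int_0^xP_s(h)\,ds
$$
be the posterior distribution function of a uniformly drawn parameter. Let
$$
J_n:=(l_n,l_n+\tfrac12],\qquad
l_n:=\begin{cases}1/8&n\text{ odd},\\3/8&n\text{ even}.\end{cases}
$$
Rule $x$ intends arm $1$ in passive rounds. In the $n$th active round, it intends arm $0$ exactly when $F_h(x)\in J_n$.

All histories have positive probability. By induction, $F_h$ is strictly increasing and piecewise linear with computable rational data, so the family is simple. Since $J_n$ has length $1/2$, each arm has conditional $P$-probability $1/2$ in active rounds.

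Rewards and passive rounds leave $F_h$ unchanged. In the $n$th active round, Bayes' rule changes $u=F_h(x)$ to
$$
u_a:=u+(-1)^a\rho\chi_n(u)\tag{10}
$$
after arm $a$, where
$$
\chi_n(u):=\int_0^u\big(2\cdot\mathbf 1[s\in J_n]-1\big)\,ds
=\begin{cases}
-u&u\le l_n,\\
u-2l_n&u\in J_n,\\
1-u&u>l_n+\frac12.
\end{cases}
$$

Horstein's code would use the interval $(0,1/2]$. We cannot do so, because the weight available for false predictions will vanish as $u$ approaches $0$ or $1$. An interior interval avoids this problem, but it gives (10) an interior fixed point. We alternate between two intervals so that no interior point is fixed by both updates.

Define the potentials
$$
\psi_n(u):=1+3u-u^2-\tfrac25\rho^2\chi_n(u)^2.
$$

**Lemma 6.** *Each $\psi_n$ increases from $1$ to $3$ on $[0,1]$, with slope at least $7/10$. With $u_a$ as in (10),*
$$
\psi_n(u)-\frac{\psi_{n+1}(u_0)+\psi_{n+1}(u_1)}2
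\ge\frac{\rho^2}{5}\min\{u,1-u,\tfrac14\}^2.\tag{11}
$$

*Proof.* The function $\chi_n$ is $1$-Lipschitz, vanishes at both endpoints, and has absolute value at most $3/8$. Thus $\psi_n$ has the stated endpoint values and slope at least $1-\frac45\cdot\frac38=\frac7{10}$.

The terms $1+3u-u^2$ contribute exactly $\rho^2\chi_n(u)^2$ to the left side of (11). Since $|u_a-u|\le|\chi_n(u)|$, the Lipschitz property gives
$$
\chi_{n+1}(u_a)^2\ge\tfrac12\chi_{n+1}(u)^2-\chi_n(u)^2.
$$
The left side of (11) is therefore at least
$$
\frac{\rho^2}{5}\big(\chi_n(u)^2+\chi_{n+1}(u)^2\big).
$$
For $u\le3/8$ we have $|\chi_2(u)|=u$. For $u\ge5/8$ we have $\chi_1(u)=1-u$. Between these points, $\chi_1-\chi_2=1/2$, so one of them has absolute value at least $1/4$. This proves (11). ∎

We use the surplus in (11) to understate the reward of arm $1$. Put
$$
f(u):=\tfrac25\rho^2\min\{1-u,\tfrac18\}^2.
$$
Set $z=3$ at the empty history. If the round after $h$ is the $n$th active round, let $u=F_h(\Omega)$ and define
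$$
\begin{aligned}
z(h00)=z(h01)&=\psi_{n+1}(u_0),\\
z(h10)&=\psi_{n+1}(u_1)+f(u)\mathbf 1[u>l_n],\\
z(h11)&=\psi_{n+1}(u_1)+f(u)\mathbf 1[u>l_n+\tfrac12].
\end{aligned}\tag{12}
$$

**Lemma 7.** *This function satisfies the hypotheses of Lemma 3, and $z\ge1$. The predictions $p^\circ$ are correct except for arm $1$ in active rounds with $F_h(\Omega)\in J_n$. In those rounds,*
$$
p^\circ(1|h1)\le\mu_1-\frac{\mu_1(1-\mu_1)\rho^2}{481}.\tag{13}
$$

*Proof.* Lemma 6 gives $1\le z\le3+1/160$. Before the $n$th active round we have $z(h)\ge\psi_n(u)$. Moreover,
$$
\frac{z(h0)+z(h1)}2
\le\frac{\psi_{n+1}(u_0)+\psi_{n+1}(u_1)}2+\frac{f(u)}2\mathbf 1[u>\tfrac18].
$$
The last term is at most the right side of (11). This proves (3).

For lower semicomputability, we show that each expression in (12) is nondecreasing in $u$. Both $u_0$ and $u_1$ are increasing in $u$. On $[0,7/8]$ the function $f$ is constant, and every jump of an indicator is upward. On $(7/8,1]$ both indicators equal one and $u_1$ has slope $1+\rho$. There $\psi_{n+1}(u_1)$ has slope at least $7/10$, while $f$ has slope at least $-1/10$. This proves monotonicity.

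The expressions are also left-continuous, and they take computable rational values at rational arguments. Replacing $\Omega$ by its increasing rational approximations therefore approximates $z$ from below.

Finally, $z(ha0)=z(ha1)$ except when $a=1$ and $u\in J_n$. In that case $f(u)=\rho^2/160$, and (4) gives
$$
\mu_1-p^\circ(1|h1)=\frac{\mu_1(1-\mu_1)f(u)}{z(h1)}.
$$
The bound $z(h1)\le481/160$ yields (13). ∎

**Theorem 2.** *Let $\rho\in(0,1)$ be rational, and suppose that*
$$
\Delta\le\frac{\mu_1(1-\mu_1)\rho^2}{1000}.
$$
*Let $\gamma\in[0,1)$ and $\delta\in(0,1)$, and let $k\ge1$ be an integer with $\gamma^k/(1-\gamma)\le\Delta/4$. There is a universal prior $\xi$ under which the joint agent satisfies both of the following with probability at least $1-\delta$.*

*(i) Its mistakes have density $1/(2k)$.*

*(ii) On a set of rounds of density $(1-\rho)/(4k)$, it pulls arm $1$ and predicts a reward probability below $\mu_0$.*

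In particular, for $\gamma=0$ the agent prefers the worse arm in half of all rounds.

*Proof.* Take $\nu$ from Lemmas 3 and 7, and take $C$ from Lemma 2. Let $\xi:=\nu/2+\epsilon M$ for a small rational $\epsilon>0$.

Put $c:=\frac{1-\rho}{2}\min_{a,r}\mu(r|a)$. If $h$ is regular and $y$ extends it by at most $H$ rounds, then
$$
M(y)\le Cc^{-H}P(y)\le4Cc^{-H}\nu(y).
$$
By Lemma 1, we can choose $H$ and then $\epsilon$ so that, for every regular $h$ and both arms,
$$
|Q_\xi(h,a)-Q^\circ(h,a)|\le\frac\Delta4,\qquad
|p_\xi(1|ha)-p^\circ(1|ha)|\le\frac\Delta4.\tag{14}
$$

The model $p^\circ$ depends on the past only through the time and the active actions. In a passive round, $V^\circ(har)$ is therefore independent of $a$ and $r$. Hence $Q^\circ(h,1)-Q^\circ(h,0)=\Delta$.

In an active round, the understatement in (13) is at least $2\Delta$. Thus the arm prescribed by rule $\Omega$ leads in immediate predicted reward by at least $\Delta$, whichever arm it is. The following $k-1$ passive rounds contribute the same value after either arm. All later rounds contribute between $0$ and $\gamma^k/(1-\gamma)\le\Delta/4$. The prescribed arm therefore leads in $Q^\circ$ by at least $3\Delta/4$.

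By (14), the agent intends the prescribed arm at every regular history. By the coupling argument, it remains to prove (i) and (ii) for $P_\Omega$-almost every sequence whose histories are all regular.

Let $S_n$ count the pulls of arm $0$ in the first $n$ active rounds. For rational $q\in(0,1)$, consider the computable measure that differs from $P$ only by choosing arm $0$ with probability $q$ in active rounds. The prior $M$ dominates this measure up to a constant. Regularity therefore implies
$$
\sup_n\,(2q)^{S_n}\big(2(1-q)\big)^{n-S_n}<\infty.
$$
If $S_n/n$ had a limit point $s\ne1/2$, a rational $q$ strictly between $1/2$ and $s$ would make this expression unbounded. Hence $S_n/n\to1/2$.

Let $m_n$ count the mistakes in the first $n$ active rounds. Arm $0$ has conditional probability $(1+\rho)/2$ at a mistake and $(1-\rho)/2$ otherwise. The strong law for bounded martingale differences gives, almost surely,
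$$
S_n=\frac{1-\rho}{2}n+\rho m_n+o(n).
$$
Thus $m_n/n\to1/2$. There are no mistakes in passive rounds, so (i) follows.

By the same law, arm $1$ is pulled in $\frac{1-\rho}{2}m_n+o(n)$ of these mistake rounds. In each of them, (13) and (14) give $p_\xi(1|h1)\le\mu_1-2\Delta+\Delta/4<\mu_0$. This proves (ii). ∎

**Remark 1.** Theorems 1 and 2 cannot hold, as stated, for every universal prior. Repeat either proof with no active rounds, with $z\equiv1$, and with every rule always intending arm $1$. The argument for passive rounds then gives a universal prior under which the agent makes no mistakes with probability at least $1-\delta$. Its long-run behavior therefore depends on the choice of prior, even under forced exploration.

### A. A Guarantee for Every Universal Prior

When $\rho$ is small, the actions reveal little about the agent's intentions. A hypothesis can then gain little weight by predicting them. The next theorem shows that, below a threshold, this gain cannot cover the weight lost through false reward predictions.

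Let $P^*$ be the law of the history when the intended arm is always $1$. It is computable, so every universal prior satisfies $\xi\ge wP^*$ for some $w>0$.

**Theorem 3.** *Suppose that $\rho\le(1-\gamma)^2\Delta/32$. Under every universal prior, the total number $N$ of mistakes of the joint agent satisfies*
$$
\mathbb E[N]\le\frac{64\big(1+4\ln(1/w)\big)}{(1-\gamma)^4\Delta^2}.
$$
*Its predictions for both arms converge to the truth almost surely.*

*Proof.* Let $\mathbb P$ be the agent's history law, and let $N_T$ count the mistakes in the first $T$ rounds.

Apply the chain rule to $\mathbb E\ln(\mathbb P(h_T)/\xi(h_T))$. The initial term and the action terms are nonnegative, because $\xi$ is a semimeasure. The reward term in round $t$ is at least $\mathbb E[d_t^2]/2$ by Pinsker's inequality. That inequality applies to a subprobability vector after its missing mass is placed on a dummy symbol. It also covers the normalized model, since normalization only decreases the divergence.

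On the other hand, $\xi\ge wP^*$, and the conditionals of $\mathbb P$ and $P^*$ differ only at the actions in mistake rounds. Each such round contributes divergence $\rho\ln\frac{1+\rho}{1-\rho}\le4\rho^2$. Therefore
$$
\sum_{t\le T}\mathbb E[d_t^2]\le2\ln(1/w)+8\rho^2\,\mathbb E[N_T].\tag{15}
$$

We next bound the mistakes by the prediction errors. Under the true model, the values $Q_\mu(a)$ and $V_\mu$ do not depend on the history, and $Q_\mu(1)-Q_\mu(0)=\Delta$. Let
$$
e(h,a):=|Q_\xi(h,a)-Q_\mu(a)|,\qquad
X_t:=\mathbb E[e(h_{t-1},a_t)\mid h_{t-1}].
$$
Each arm has conditional probability at least $(1-\rho)/2$. By (1),
$$
|V_\xi(h_{t-1})-V_\mu|
\le\frac{1+\rho}{2}\sum_ae(h_{t-1},a)
\le\frac{1+\rho}{1-\rho}X_t.
$$
Put $\theta:=(1+\gamma)/2$. The assumption on $\rho$ gives $\gamma\frac{1+\rho}{1-\rho}\le\gamma+4\rho\le\theta$. Subtracting the equations (1) for the two models now yields
$$
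X_t\le\mathbb E\left[\frac{d_t}{1-\gamma}+\theta X_{t+1}\;\middle|\;h_{t-1}\right].
$$
By convexity of the square,
$$
\mathbb E[X_t^2]\le\frac{\mathbb E[d_t^2]}{(1-\gamma)^2(1-\theta)}+\theta\,\mathbb E[X_{t+1}^2].
$$
Summing over $t$ and using $X_{T+1}\le1/(1-\gamma)$, we obtain
$$
(1-\gamma)^4\sum_{t\le T}\mathbb E[X_t^2]\le4\sum_{t\le T}\mathbb E[d_t^2]+2.\tag{16}
$$

At a mistake, $\sum_ae(h_{t-1},a)\ge\Delta$, so $X_t\ge\Delta/4$. Combining this with (15) and (16) gives
$$
\frac{(1-\gamma)^4\Delta^2}{16}\,\mathbb E[N_T]
\le8\ln(1/w)+2+32\rho^2\,\mathbb E[N_T].
$$
The last term is at most half of the left side. Rearranging and letting $T\to\infty$ proves the mistake bound.

By (15), it follows that $\sum_t\mathbb E[d_t^2]<\infty$. Each arm has conditional probability at least $1/4$, so the squared errors for both arms are summable almost surely. ∎

## V. Conclusions and Future Directions

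We showed that Joint AIXI has no on-policy convergence theorem valid for all universal priors. Under a suitable prior, its own optimal actions sustain false predictions in a two-armed bandit. Neither normalization nor a fixed rate of forced exploration restores the guarantee across all bandits. For a given bandit, sufficiently heavy exploration does restore it.

Two questions remain. For a fixed discount factor and means bounded away from $0$ and $1$, our results place the largest $\rho$ that is safe under all priors between orders $\Delta$ and $\sqrt\Delta$. We do not know the correct order. Also, our bad priors depend on the bandit. We do not know whether some single universal prior gives on-policy convergence in every computable environment.

## Appendix A. Auxiliary Proofs

*Proof of Proposition 1.* Take logarithms and expectations in (2), and apply Pinsker's inequality as in the proof of Theorem 3. This gives $\sum_t\mathbb E[d_t^2]\le2\ln(1/w)$.

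Now let $\rho<1$. Choose $H$ with $\gamma^H/(1-\gamma)<\Delta/4$, and put $c:=\frac{1-\rho}{2}\min_{a,r}\mu(r|a)$. Let $D_t$ be the largest value of $\sum_r|p(r|ga)-\mu(r|a)|$ over both arms and all histories $g$ extending $h_{t-1}$ by fewer than $H$ rounds.

Given $h_{t-1}$, each such pair $(g,a)$ is reached with probability at least $c^H$. Hence
$$
c^H\,\mathbb E[D_t^2]\le\sum_{i=0}^{H-1}\mathbb E[d_{t+i}^2].
$$
The right side is summable in $t$, so $D_t\to0$ almost surely. By Lemma 1(b), both $Q$-values eventually differ from their true values by less than $\Delta/2$. Arm $1$ is then the unique maximizer. ∎

*Proof of Lemma 2.* Let $E_n$ be the event that some history satisfies $M(h)>4^nP(h)$. The minimal such histories form a prefix-free set, whose total $M$-mass is at most one. Therefore
$$
\int_0^1P_x(E_n)\,dx=P(E_n)\le4^{-n}.
$$

The histories defining $E_n$ are computably enumerable, uniformly in $n$. Let $E_{n,s}$ be the event defined by those found within $s$ steps. Since the family is simple, $x\mapsto P_x(E_{n,s})$ is a step function with computable rational data.

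Let $U_n$ be the union, over $s$, of the open intervals between breakpoints on which this function exceeds $2^{-n}$. These sets are uniformly effectively open. By Markov's inequality, $U_n$ has Lebesgue measure at most $2^{-n}$. It contains every irrational $x$ with $P_x(E_n)>2^{-n}$.

Since $\Omega$ is irrational and lies in only finitely many $U_n$, we have $P_\Omega(E_n)\le2^{-n}$ for all sufficiently large $n$. Choose such an $n$ with $2^{-n}\le\delta$, and set $C=4^n$. ∎
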